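\documentclass[oneside,english]{siamart190516}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AC}{A^{\mathrm{C}}}
\newcommand{\AR}{A^{\mathrm{R}}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Well-Conditioned Mesh Matrices with Ill-Conditioned LU Factors in Every Pivot Order, and Lower Bounds for Hybrid Incomplete Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid incomplete factorization (HIF) of Jiao and Chen keeps its triangular factors well conditioned by deferring pivots to a final Schur complement, which it factorizes as a dense matrix. We show that no pivoting strategy can always keep this Schur complement small while keeping the factorization accurate, the factors bounded, and the levels few. Our main example is a complex matrix of order $n$ on a three-dimensional periodic mesh, with ten nonzeros per row and singular values in $[1,5]$. In any row and column order, an elimination whose leading blocks have inverses of 2-norm at most $\rho$, where $2\le\rho\le cn^{1/3}$, must leave $\Omega(n/(\rho^{2}\log\rho))$ unknowns. In particular, both factors of every pivoted LU factorization have condition number $\Omega(n^{1/3})$. Furthermore, an HIF with $m\le cn^{1/3}$ levels, bounded factors at each level, bounded accumulated scalings, and dropping error at most $c/m$ has a final Schur complement of order $\Omega(n/(m^{2}\log 2m))$, even with unlimited fill. Real matrices on five-dimensional meshes satisfy analogous bounds with weaker exponents, and the bound for HIF passes to singular matrices through direct sums. The cause is a winding number that a well-conditioned elimination step cannot change. Within the class of three-dimensional mesh matrices that have this obstruction, we construct a family for which the threshold $n^{1/3}$ is attained and the bound in terms of $\rho$ is attained up to the logarithm.
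\end{abstract}

\section{Introduction}\label{sec:intro}

We study how far Gaussian elimination can be carried on a sparse matrix $A\in\C^{n\times n}$ before it loses its conditioning. After $k$ steps with row and column permutations $P$ and $Q$, the elimination has reached
\begin{equation}\label{eq:partial}
P^{T}AQ=\begin{bmatrix}B_{k} & F\\ E & C\end{bmatrix},\qquad S=C-EB_{k}^{-1}F,
\end{equation}
where $B_{k}$ is $k\times k$ and has been factorized, and $S$ is the Schur complement. We would like to choose $P$ and $Q$ so that $B_{1},\dots,B_{k}$ are all well conditioned and $S$ is of small order.

This task is at the core of the \emph{hybrid incomplete factorization} (\emph{HIF}), with which Jiao and Chen \cite{JC} compute approximate generalized inverses of possibly singular matrices. HIF is a multilevel incomplete LU factorization. Each level postpones the pivots that would make its factors ill conditioned, and whatever is left after the last level goes to a rank-revealing QR factorization. The convergence proof in \cite[section 4.3]{JC} uses the $\mathcal{O}(1)$ condition numbers of the components, and the method is efficient when the final Schur complement is small. Jiao and Chen report that it is sometimes large, and they list this as a limitation to be addressed. It is natural to hope that better pivoting or more fill would remove the limitation, at least for sparse matrices that are well conditioned.

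We show that it cannot be removed in this way. Our example is the three-dimensional Wilson--Dirac matrix with mass $-1$. It is complex, has a seven-point stencil with two unknowns per node, and has singular values in $[1,5]$. For every $P$ and $Q$ and every $2\le\rho\le cn^{1/3}$, we prove that
\begin{equation}\label{eq:intro-bound}
\max_{j\le k}\Vert B_{j}^{-1}\Vert_{2}\le\rho\qquad\Longrightarrow\qquad n-k\ge\frac{cn}{\rho^{2}\log\rho},
\end{equation}
where $c>0$ is an absolute constant. Hence, every pivoted LU factorization of this matrix has factors with condition number $\Omega(n^{1/3})$. Using several levels helps only slowly. Suppose that the factors of each of the $m$ levels and the accumulated scalings are bounded, that $m$ is at most a small multiple of $n^{1/3}$, and that the dropping error is at most a small multiple of $1/m$. Then the final Schur complement has order $\Omega(n/(m^{2}\log2m))$, so it does not shrink geometrically with $m$. For $m=\mathcal{O}(\log n)$, it has order $n^{1-o(1)}$. We also give a real example on a five-dimensional mesh, with $n^{1/5}$ and $\rho^{4}$ in place of $n^{1/3}$ and $\rho^{2}$.

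The proof applies to a class of mesh matrices that we call \emph{obstructed}. We multiply the entries of $A$ by slowly varying phases and compare two winding numbers of the determinant. They agree for the empty matrix, they continue to agree after every well-conditioned elimination step, and they differ for $A$. For this class, \eqref{eq:intro-bound} is nearly optimal. We construct well-conditioned obstructed matrices in three dimensions with a single pivot order in which
\[
\Vert B_{k}^{-1}\Vert_{2}=\mathcal{O}\left(\min\left\{n^{1/3},\sqrt{n/(n-k)}\right\}\right)\qquad\text{for all }k.
\]
All the results are asymptotic statements in the 2-norm, and we have not optimized the constants.

Section~\ref{sec:background} defines the model matrices and reviews related results. Section~\ref{sec:obstruction} proves \eqref{eq:intro-bound}, and section~\ref{sec:HIF} applies it to HIF. Section~\ref{sec:sharp} contains the matching construction, and section~\ref{sec:conclusions} discusses what remains open. Two technical lemmas are proved in the appendices.

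\section{Mesh matrices and related results}\label{sec:background}

Throughout, $\Vert\cdot\Vert$ is the 2-norm, $\smin$ is the smallest singular value, and $\kappa(X)=\Vert X\Vert\Vert X^{-1}\Vert$. We write $\re X=(X+X^{*})/2$ and $\im X=(X-X^{*})/(2\ii)$. The signature $\sig H$ of a Hermitian matrix is the number of its positive eigenvalues minus the number of its negative ones. For a continuous function $f$ without zeros on the unit circle, $\wind f$ is its winding number about the origin.

\subsection{Pivot orders and mesh matrices}

A \emph{pivot order} for $A$ is any pair of permutation matrices $P$ and $Q$. Its $j$th \emph{leading block} $B_{j}$ is the leading $j\times j$ submatrix of $P^{T}AQ$. The two permutations need not be related to each other or to the sparsity pattern.

Let $d=2p+1\in\{3,5\}$, let $N\ge3$, and let $\Lambda=(\Z/N\Z)^{d}$ be the periodic mesh of width $N$. We denote the standard basis of $\C^{\Lambda}$ by $\delta_{x}$, the coordinate directions by $\hat{e}_{j}$, and the shifts by $T_{j}\delta_{x}=\delta_{x+\hat{e}_{j}}$.

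\begin{definition}\label{def:mesh}
A \emph{mesh matrix} is a matrix $A\in\C^{n\times n}$, together with a node $x(i)\in\Lambda$ for each index $i$, such that $A_{ij}=0$ unless $x(i)-x(j)\in\{-1,0,1\}^{d}$. For $a\in\{-1,0,1\}^{d}$, let $A^{(a)}$ keep the entries with $x(i)-x(j)=a$ and be zero elsewhere. We set $\beta(A)=\sum_{a}\Vert A^{(a)}\Vert$.
\end{definition}

Up to permutations, $A^{(a)}$ is a direct sum of submatrices of $A$. Hence, $\Vert A\Vert\le\beta(A)\le3^{d}\Vert A\Vert$.

\subsection{Two model matrices}\label{subsec:models}

Let
\[
\sigma_{1}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\sigma_{2}=\begin{bmatrix}0&-\ii\\ \ii&0\end{bmatrix},\qquad
\sigma_{3}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
For $d=3$, the Wilson--Dirac matrix \cite{Wilson} with real mass $\mu$ is
\begin{equation}\label{eq:WD}
Y(\mu)=(3+\mu)I+\sum_{j=1}^{3}\left(\ii\sigma_{j}\otimes\im T_{j}-I\otimes\re T_{j}\right).
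\end{equation}
It is a centered discretization of a first-order elliptic system, with artificial diffusion and a shift. Replacing $T_{j}$ by $e^{\ii\xi_{j}}$ gives its symbol
\begin{equation}\label{eq:symbol}
y_{\mu}(\xi)=\Big(\mu+\sum_{j}w_{j}\Big)I+\ii\sum_{j}\sigma_{j}\sin\xi_{j},\qquad w_{j}=1-\cos\xi_{j}.
\end{equation}
Both singular values of $y_{\mu}(\xi)$ have square $(\mu+\sum_{j}w_{j})^{2}+\sum_{j}\sin^{2}\xi_{j}$. For $\mu=-1$, this equals $1+2\sum_{j<k}w_{j}w_{k}\in[1,25]$. Our first model matrix is
\[
\AC=Y(-1).
\]
It has order $n=2N^{3}$, ten nonzeros per row, and singular values in $[1,5]$.

For the second model, call $\tau=(\tau_{1},\tau_{2},\tau_{3})$ a \emph{Pauli triple} if the $\tau_{j}$ are pairwise anticommuting Hermitian unitary $2\times2$ matrices. Every such triple is unitarily similar to $\pm(\sigma_{1},\sigma_{2},\sigma_{3})$. For unitary matrices $U$ and $V$, define
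\begin{equation}\label{eq:H}
H_{\tau}(U,V)=\tau_{1}\otimes(I-\re U-\re V)+\tau_{2}\otimes\im U+\tau_{3}\otimes\im V.
\end{equation}
If $U$ and $V$ commute, then each joint eigenvalue $(e^{\ii\xi_{1}},e^{\ii\xi_{2}})$ contributes the two eigenvalues $\pm\sqrt{1+2w_{1}w_{2}}$. In that case, the singular values lie in $[1,3]$ and the signature is zero. Now let $d=5$ and $\tau=(\sigma_{2},\sigma_{3},\sigma_{1})$. Then $H_{\tau}(T_{1},T_{2})$ has purely imaginary entries, so
\begin{equation}\label{eq:AR}
\AR=\tfrac{1}{2}I\otimes(I+T_{5})+\tfrac{1}{2}H_{\tau}(T_{1},T_{2})\otimes H_{\tau}(T_{3},T_{4})\otimes(I-T_{5})
\end{equation}
is a real mesh matrix of order $n=4N^{5}$. Here, each tensor factor acts on the coordinates that it names. The squared singular values of $\AR$ have the form $\cos^{2}(\theta/2)+\lambda^{2}\sin^{2}(\theta/2)$ with $1\le|\lambda|\le9$, so its singular values lie in $[1,9]$.

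\subsection{Review of related results}

\subsubsection{Inverse-based multilevel factorizations}

Bollh\"ofer and Saad \cite{BS} build the levels of an incomplete factorization by postponing pivots so that the inverse triangular factors stay bounded. HILUCSI \cite{CGJ} and HIF \cite{CJ,JC} follow this approach. Chen, Ghai, and Jiao \cite{CGJ} point out that a single level can hardly be both accurate and stable for discretized PDEs, because $\Vert A^{-1}\Vert$ grows under mesh refinement. That argument gives no restriction for our model matrices, for which $\Vert A^{-1}\Vert\le1$.

\subsubsection{Lower bounds for Gaussian elimination}

Most lower bounds concern a particular pivoting rule. For example, Shah and Urschel \cite{SU} determine how sparse a matrix with maximal growth under partial pivoting can be. A bound that holds in every pivot order is due to Higham and Higham \cite{HH}: the entrywise growth factor is at least $1/(\max|A_{ij}|\max|(A^{-1})_{ij}|)$. This quantity is $n$ for a Hadamard matrix, but it never exceeds the number of nonzeros in a row of $A$. We do not know of an earlier unbounded lower bound on the 2-norm conditioning of the leading blocks that holds in every pivot order for well-conditioned matrices with boundedly many nonzeros per row and column.

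\subsubsection{Topological obstructions}

Winding numbers obstruct the finite section method for Toeplitz operators \cite{BoS}. For banded matrices, the index obstruction can be cancelled by shifting the rows, which is a permutation; see Lindner and Strang \cite{LS}. In three dimensions, an invertible matrix symbol has a further invariant, namely its degree. A nonzero degree prevents the half-space truncations from being invertible, and it governs how the one-dimensional winding numbers respond to a magnetic field; see Prodan and Schulz-Baldes \cite{PSB}. Our Definition~\ref{def:obstructed} is a finite version of this response.

The closest idea that we know is due to Hsieh and Fu \cite{HF}. They argue that the entanglement spectrum of a topological state must become gapless as a periodic subregion grows from isolated islands to nearly the whole lattice. They prove gaplessness for symmetric periodic partitions of two-dimensional insulators with odd Chern number. A pivot order is an arbitrary sequence of subsets, chosen separately for the rows and the columns, so neither periodicity nor symmetry is available to us. We also need quantitative bounds at a finite size.

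\section{An obstruction to well-conditioned elimination}\label{sec:obstruction}

In this section, we define the obstruction, derive the lower bound from it, and verify that the model matrices have it.

\subsection{Preliminary: twisted matrices}

Let $q\ge0$ be an integer, let $\phi=2\pi q/N^{2}$, and let $z\in\C\setminus\{0\}$. With coordinates represented in $\{0,\dots,N-1\}$, define the magnetic shifts
\[
\tilde{T}_{1}\delta_{x}=\begin{cases}\delta_{x+\hat{e}_{1}}, & x_{1}<N-1,\\ e^{-\ii\phi Nx_{2}}\delta_{x+\hat{e}_{1}}, & x_{1}=N-1,\end{cases}
\qquad\tilde{T}_{2}\delta_{x}=e^{\ii\phi x_{1}}\delta_{x+\hat{e}_{2}}.
\]
Since $e^{\ii\phi N^{2}}=1$, they satisfy
\begin{equation}\label{eq:commutation}
\tilde{T}_{2}\tilde{T}_{1}=e^{\ii\phi}\tilde{T}_{1}\tilde{T}_{2}.
\end{equation}
If $d=5$, define $\tilde{T}_{3}$ and $\tilde{T}_{4}$ in the same way from $x_{3}$ and $x_{4}$. Finally, let $\tilde{T}_{d}=zT_{d}$. Apart from \eqref{eq:commutation} and its counterpart for $\tilde{T}_{3}$ and $\tilde{T}_{4}$ when $d=5$, these matrices commute. For $a\in\Z^{d}$, let $\tilde{T}^{a}=\tilde{T}_{1}^{a_{1}}\cdots\tilde{T}_{d}^{a_{d}}$, and define scalars $\omega(x,a)$ by $\tilde{T}^{a}\delta_{x}=\omega(x,a)\delta_{x+a}$.

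The \emph{twist} of a mesh matrix $A$ is the matrix $A_{q}(z)$ with the same pattern and with entries
\begin{equation}\label{eq:twist}
A_{q}(z)_{ij}=\omega(x(j),a)A_{ij},\qquad a=x(i)-x(j)\in\{-1,0,1\}^{d}.
\end{equation}
It involves only the powers $z^{-1}$, $z^{0}$, and $z^{1}$. On $|z|=1$, each $A^{(a)}$ is multiplied by a diagonal unitary matrix, so $A_{q}(z)$ and its derivative in $z$ have norm at most $\beta(A)$. For a submatrix $B$ of $A$, we write $B_{q}(z)$ for the corresponding submatrix of $A_{q}(z)$.

\begin{definition}\label{def:obstructed}
A mesh matrix $A$ in dimension $d=2p+1$ is \emph{obstructed} if, for every integer $0\le q\le N^{2}/1000$, the function $\det A_{q}(z)$ has no zero on $|z|=1$ and
\[
\left|\wind\det A_{q}-\wind\det A_{0}\right|\ge Nq^{p}.
\]
\end{definition}

\subsection{Lower bound for obstructed matrices}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
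Let $A\in\C^{n\times n}$ be an obstructed mesh matrix with $\smin(A)\ge1$, let $\beta=\beta(A)$, and let $2\le\rho\le N/(20\pi d\beta)$. If some pivot order has nonsingular leading blocks $B_{1},\dots,B_{k}$ with $\Vert B_{j}^{-1}\Vert\le\rho$ for all $j\le k$, then
\begin{equation}\label{eq:main}
n-k\ge\frac{N^{d}}{16\beta\,(30\pi d\beta\rho)^{d-1}\log(6\beta^{2}\rho)}.
\end{equation}
In particular, $k<n$.
\end{theorem}

The twist is not a small perturbation of $A$, since its phases range over the whole circle. Nevertheless, it can only slightly decrease the smallest singular value of any submatrix. We prove this first. The method is a localization argument of the kind used for the square-root continuity of magnetic spectra \cite{AMS}.

\begin{lemma}\label{lem:twist}
Let $B$ be a square submatrix of a mesh matrix $A$, with arbitrary row and column sets. If $0\le q\le N^{2}/1000$ and $|z|=1$, then
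\[
\smin(B_{q}(z))\ge\smin(B)-5\pi d\beta(A)\sqrt{q+1}/N.
\]
\end{lemma}

\begin{proof}
Let $R=\lceil N/\sqrt{q+1}\,\rceil$, so that $2\le R\le N$ and $R\le2N/\sqrt{q+1}$. For integers $t$, let $\chi(t)=\sqrt{2/R}\sin(\pi t/R)$ if $0\le t\le R$, and let $\chi(t)=0$ otherwise. Then $\sum_{t}\chi(t)^{2}=1$ and $\sum_{t}(\chi(t)-\chi(t-1))^{2}=4\sin^{2}(\pi/(2R))\le\pi^{2}/R^{2}$. Define
\[
\Xi=\sum_{t\in\Z^{d}}\chi(t_{1})\cdots\chi(t_{d})\,\tilde{T}^{t}.
\]
If the coefficients $c_{t}$ are supported in $\{1,\dots,R\}^{d}$, then every row of $\sum_{t}c_{t}\tilde{T}^{t}$ has squared norm $\sum_{t}|c_{t}|^{2}$, because $R\le N$. Thus, the rows of $\Xi$ are unit vectors. By \eqref{eq:commutation}, $\tilde{T}_{j}\tilde{T}^{t}$ equals $\tilde{T}^{t+\hat{e}_{j}}$ for odd $j$ and $e^{\ii\phi t_{j-1}}\tilde{T}^{t+\hat{e}_{j}}$ for even $j$. Hence, every row of $\tilde{T}_{j}\Xi-\Xi$ has norm at most
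\[
\pi/R+\phi R\le\eta:=5\pi\sqrt{q+1}/N.
\]
Left multiplication by $\tilde{T}_{j}^{\pm1}$ preserves the largest row norm. By telescoping, the rows of $\tilde{T}^{a}\Xi-\Xi$ have norm at most $d\eta$ for $a\in\{-1,0,1\}^{d}$. Let $v_{x}$ be the conjugate transpose of row $x$ of $\Xi$. Row $x+a$ of $\tilde{T}^{a}\Xi$ is $\omega(x,a)v_{x}^{*}$, so
\begin{equation}\label{eq:vx}
\Vert v_{x}-\omega(x,a)v_{x+a}\Vert\le d\eta.
\end{equation}

Define the isometry $J$ and the maps $J_{a}$ on the standard basis of $\C^{n}$ by
\[
Je_{j}=e_{j}\otimes v_{x(j)},\qquad J_{a}e_{j}=e_{j}\otimes\left(v_{x(j)}-\omega(x(j),a)v_{x(j)+a}\right).
\]
Then $\Vert J_{a}\Vert\le d\eta$ by \eqref{eq:vx}, and
\[
(A\otimes I)J-JA_{q}(z)=\sum_{a}(A^{(a)}\otimes I)J_{a}
\]
has norm at most $d\eta\beta(A)$. Let $\Pi$ be the coordinate projector onto the rows of $B$, and let $u$ be a unit vector supported on its columns. Since $(\Pi\otimes I)J=J\Pi$,
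\[
\Vert\Pi A_{q}(z)u\Vert=\Vert(\Pi\otimes I)JA_{q}(z)u\Vert\ge\Vert(\Pi A\otimes I)Ju\Vert-d\eta\beta(A).
\]
The unit vector $Ju$ is supported on the columns of $B\otimes I$, so the first term on the right is at least $\smin(B)$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Let $q=\lfloor(N/(20\pi d\beta\rho))^{2}\rfloor$. Then $1\le q\le N^{2}/1000$ and $q\ge(N/(30\pi d\beta\rho))^{2}$. Let $r$ stand for either $0$ or $q$. The loss in Lemma~\ref{lem:twist} is at most $\sqrt{2}/(4\rho)<1/(2\rho)$. Hence, on $|z|=1$,
\begin{equation}\label{eq:twisted-bounds}
\Vert B_{j,r}(z)^{-1}\Vert\le2\rho\quad(j\le k),\qquad\smin(A_{r}(z))\ge3/4,
\end{equation}
where $B_{j,r}(z)$ is the twist of $B_{j}$. We take the determinant of an empty matrix to be $1$.

We first show that each pivot has the same winding number for $r=0$ and $r=q$. The $j$th pivot is $f_{j,r}=\det B_{j,r}/\det B_{j-1,r}$. Its logarithmic derivative is
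\[
f_{j,r}'/f_{j,r}=\tr(\Delta B_{j,r}'),\qquad\Delta=B_{j,r}^{-1}-(B_{j-1,r}^{-1}\oplus0).
\]
By the block inversion formula, $\Delta$ has rank one, and $\Vert\Delta\Vert\le4\rho$ by \eqref{eq:twisted-bounds}. Therefore, $|f_{j,r}'/f_{j,r}|\le4\beta\rho$ on the unit circle, and
\begin{equation}\label{eq:pivot-wind}
|\wind f_{j,r}|\le4\beta\rho<N/2.
\end{equation}
Let $\zeta=e^{2\pi\ii/N}$, and let $\Theta$ be the diagonal matrix with entries $\zeta^{x_{d}(i)}$. By \eqref{eq:twist}, $A_{r}(\zeta z)=\Theta A_{r}(z)\Theta^{-1}$. Thus, replacing $z$ by $\zeta z$ multiplies each minor by a constant that depends on its rows and columns but not on $r$. The quotient $f_{j,q}/f_{j,0}$ is therefore invariant under $z\mapsto\zeta z$, so its winding number is a multiple of $N$. By \eqref{eq:pivot-wind}, this multiple is zero. Summing over $j$ gives
\begin{equation}\label{eq:same-wind}
\wind\det B_{k,q}=\wind\det B_{k,0}.
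\end{equation}

The discrepancy in Definition~\ref{def:obstructed} must then be carried by the remaining $s=n-k$ unknowns. Let $K_{r}(z)$ be the trailing $s\times s$ block of $(P^{T}A_{r}(z)Q)^{-1}$. On the unit circle, it is the inverse of the Schur complement of $B_{k,r}(z)$, so $\det K_{r}=\pm\det B_{k,r}/\det A_{r}$. From \eqref{eq:same-wind},
\begin{equation}\label{eq:K-wind}
|\wind\det K_{q}|+|\wind\det K_{0}|\ge Nq^{p}.
\end{equation}

It remains to bound these two winding numbers in terms of $s$. Let $t_{0}=1/(8\beta)$, and note that $\beta\ge1$. For $|t|\le t_{0}$,
\[
\Vert A_{r}(e^{t+\ii\theta})-A_{r}(e^{\ii\theta})\Vert\le\beta(e^{t_{0}}-1)\le1/4.
\]
Hence, $K_{r}$ is analytic with $\Vert K_{r}\Vert\le2$ on the annulus $e^{-t_{0}}\le|z|\le e^{t_{0}}$. By Jensen's formula, the function
\[
g(t)=\frac{1}{2\pi}\int_{0}^{2\pi}\log|\det K_{r}(e^{t+\ii\theta})|\,d\theta
\]
is convex on $[-t_{0},t_{0}]$, and $g'(0)=\wind\det K_{r}$. We have $g(\pm t_{0})\le s\log2$. On the unit circle, the Schur complement $K_{r}^{-1}$ has norm at most $\beta+2\beta^{2}\rho\le3\beta^{2}\rho$, so $g(0)\ge-s\log(3\beta^{2}\rho)$. Convexity now gives
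\[
|\wind\det K_{r}|\le8\beta s\log(6\beta^{2}\rho).
\]
With \eqref{eq:K-wind}, this yields $Nq^{p}\le16\beta s\log(6\beta^{2}\rho)$. The lower bound on $q$ then gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The argument compares two twists because a single winding number would not suffice. A pivot whose row and column lie at different nodes can change $\wind\det B_{j,0}$, which is how a permutation cancels the index of a banded matrix \cite{LS}. By \eqref{eq:same-wind}, well-conditioned pivots change the winding numbers of both twists by the same amount.
\end{remark}

\subsection{Obstruction in the model matrices}

Both model matrices reduce to one signature computation. It is a form of the known relation between the signature and the winding-number invariant of almost commuting unitary matrices \cite{EL}, and of the index of lattice fermions \cite{NN}. Appendix~\ref{app:signature} gives a direct proof of the version that we need.

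\begin{lemma}\label{lem:signature}
Let $U$ and $V$ be unitary matrices of order $\nu$ with $VU=e^{\ii\phi}UV$, where $0<\phi<1/8$. For every Pauli triple $\tau$, the matrix $H_{\tau}(U,V)$ is nonsingular, and $|\sig H_{\tau}(U,V)|=\nu\phi/\pi$.
\end{lemma}

\begin{proposition}\label{prop:models}
The matrices $\AC$ and $\AR$ are obstructed.
\end{proposition}

\begin{proof}
Let $0\le q\le N^{2}/1000$, so that $\phi<1/8$, and let $|z|=1$. Twisting replaces each $T_{j}$ in \eqref{eq:WD} and \eqref{eq:AR} by $\tilde{T}_{j}$. Regard $U=\tilde{T}_{1}$ and $V=\tilde{T}_{2}$ as matrices of order $N^{2}$. Then $H_{\tau}(U,V)$ is nonsingular with signature $\pm2q$. This follows from Lemma~\ref{lem:signature} if $q\ge1$ and from section~\ref{subsec:models} if $q=0$.

For $\AC$, diagonalize $T_{3}$. This splits the twist into $N$ blocks, on each of which $zT_{3}$ is a scalar $e^{\ii\theta}$ that goes around the circle once with $z$. Multiplying such a block on the left by $\sigma_{3}\otimes I$ gives $G(\theta)+\ii\sin\theta\,I$, where
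\[
G(\theta)=\sigma_{3}\otimes\left((2-\cos\theta)I-\re U-\re V\right)-\sigma_{2}\otimes\im U+\sigma_{1}\otimes\im V
\]
is Hermitian. We have $G(0)=H_{\tau}(U,V)$ with $\tau=(\sigma_{3},-\sigma_{2},\sigma_{1})$. The matrix $G(\pi)$ has a positive definite and a negative definite diagonal block of equal size, so it is nonsingular with signature zero. Let $\lambda_{j}(\theta)$ be the ordered eigenvalues of $G(\theta)$. The closed curve $\lambda_{j}(\theta)+\ii\sin\theta$ runs from $\lambda_{j}(0)$ to $\lambda_{j}(\pi)$ in the upper half-plane and returns in the lower one. It avoids the origin and has winding number $(\sgn\lambda_{j}(0)-\sgn\lambda_{j}(\pi))/2$. Summing over $j$ and over the $N$ blocks gives $\wind\det\AC_{q}=N\sig G(0)/2=\pm Nq$.

For $\AR$, the twisted product of the two factors $H_{\tau}$ is a nonsingular Hermitian matrix of order $4N^{4}$ and signature $(\pm2q)^{2}$. It has $2N^{4}-2q^{2}$ negative eigenvalues. Each of its eigenvalues $\lambda$ contributes $N$ factors of the form $(1+\lambda)/2+e^{\ii\theta}(1-\lambda)/2$ to the determinant. Such a factor does not vanish, and its winding number is $1$ if $\lambda<0$ and $0$ if $\lambda>0$. Hence, $\wind\det\AR_{q}-\wind\det\AR_{0}=-2Nq^{2}$.
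\end{proof}

\begin{corollary}\label{cor:models}
There is an absolute constant $c>0$ such that the following holds for $A=\AC$ with $d=3$ and for $A=\AR$ with $d=5$, in every pivot order. If $2\le\rho\le cN$ and $\Vert B_{j}^{-1}\Vert\le\rho$ for all $j\le k$, then
\[
n-k\ge\frac{cn}{\rho^{d-1}\log\rho}.
\]
Furthermore, if $P^{T}AQ=LU$ with $L$ lower and $U$ upper triangular, then $\kappa(L)\ge cN$ and $\kappa(U)\ge cN$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:models}. For the second, $B_{j}^{-1}$ is the product of the leading $j\times j$ blocks of $U^{-1}$ and $L^{-1}$. Since $\Vert A^{-1}\Vert\le1$, we have $\Vert U^{-1}\Vert\le\Vert L\Vert$ and $\Vert L^{-1}\Vert\le\Vert U\Vert$. Thus, $\Vert B_{j}^{-1}\Vert\le\min\{\kappa(L),\kappa(U)\}$ for all $j\le n$. If $cN\ge2$, this minimum exceeds $cN$ by the first claim. Otherwise, it is at least $1>cN/2$. Halving $c$ covers both cases.
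\end{proof}

The second claim allows any diagonal normalization of $L$ and $U$. For comparison, if $\re A\succeq I$, then $\Vert B_{j}^{-1}\Vert\le1$ for all $j$ whenever $P=Q$. This is the case for $Y(1)$, which differs from $\AC$ only by a diagonal shift.

\section{Application to hybrid incomplete factorization}\label{sec:HIF}

HIF controls the factors of each level separately. Multiplying their condition numbers, as in \cite[section 4.2]{JC}, gives a bound that is exponential in the number of levels. This might suggest that logarithmically many levels can get past Corollary~\ref{cor:models}. We show that the contributions of the levels to $\Vert B_{j}^{-1}\Vert$ are only additive.

\subsection{Preliminary: the multilevel form}

An $m$-level HIF \cite[section 4]{JC} represents a matrix $M=M_{1}\approx A$ recursively as
\begin{equation}\label{eq:HIF}
M_{\ell}=W_{\ell}^{-1}P_{\ell}L_{\ell}\begin{bmatrix}D_{\ell}\\ & M_{\ell+1}\end{bmatrix}U_{\ell}Q_{\ell}^{T}V_{\ell}^{-1},\qquad\ell=1,\dots,m.
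\end{equation}
Here, $P_{\ell}$ and $Q_{\ell}$ are permutations, and $W_{\ell}$, $V_{\ell}$, and $D_{\ell}$ are nonsingular diagonal matrices. The factors $L_{\ell}$ and $U_{\ell}$ are unit lower and upper triangular, and their trailing diagonal blocks, in the position of $M_{\ell+1}$, are identities. The \emph{final Schur complement} is $S_{m}=M_{m+1}$. We place no restriction on the number of nonzeros in the factors or on how they were computed.

Let $\hat{W}_{\ell}$ be the diagonal matrix that records, for each row of $M_{\ell}$, the product of the scaling factors that this row receives in $W_{1},\dots,W_{\ell}$. Define $\hat{V}_{\ell}$ likewise for the columns. We call $\Gamma\ge1$ a \emph{factor bound} for \eqref{eq:HIF} if
\begin{equation}\label{eq:Gamma}
\sum_{\ell=1}^{m}\Vert\hat{W}_{\ell}^{-1}\Vert\,\Vert L_{\ell}\Vert\,\Vert D_{\ell}\Vert\,\Vert U_{\ell}\Vert\,\Vert\hat{V}_{\ell}^{-1}\Vert\le\Gamma.
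\end{equation}

\subsection{Size of the final Schur complement}

\begin{theorem}\label{thm:HIF}
There is an absolute constant $c>0$ with the following property. Let $A=\AC$ with $d=3$, or let $A=\AR$ with $d=5$. Suppose that $M$ has the form \eqref{eq:HIF} with a factor bound $\Gamma\le cN$, and that $\Vert A-M\Vert\le1/(4\Gamma)$. Then the order $s$ of the final Schur complement satisfies
\begin{equation}\label{eq:HIF-bound}
s\ge\frac{cn}{\Gamma^{d-1}\log(4\Gamma)},
\end{equation}
where $n$ is the order of $A$. The same conclusion holds if $M=M'\oplus M''$ has the form \eqref{eq:HIF} with a factor bound $\Gamma\le cN$, where $\Vert A-M'\Vert\le1/(4\Gamma)$ and $M''$ is any square matrix.
\end{theorem}

\begin{proof}
Expanding \eqref{eq:HIF} and collecting the permutations gives a pivot order with
\[
\hat{M}:=P^{T}MQ=R_{1}+\dots+R_{n-s}+(0\oplus\hat{S}),
\]
where $\hat{S}$ is a diagonal scaling of $S_{m}$. Each $R_{j}$ has rank one, vanishes in its first $j-1$ rows and columns, and has a nonzero $(j,j)$ entry. A term from level $\ell$ is the product of a column of $L_{\ell}$, an entry of $D_{\ell}$, and a row of $U_{\ell}$, permuted and scaled by $\hat{W}_{\ell}^{-1}$ and $\hat{V}_{\ell}^{-1}$. Summing some of the terms of a level amounts to replacing the other entries of $D_{\ell}$ by zero. Hence, $\Vert R_{1}+\dots+R_{j}\Vert\le\Gamma$ for every $j$.

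The $R_{j}$ are the updates of Gaussian elimination on $\hat{M}$. Thus, the leading $j\times j$ block $C_{j}$ of $\hat{M}$ is nonsingular for $j\le n-s$, and
\[
R_{1}+\dots+R_{j}=\hat{M}\,(C_{j}^{-1}\oplus0)\,\hat{M}.
\]
Since $\smin(M)\ge3/4$, we obtain $\Vert C_{j}^{-1}\Vert\le(4/3)^{2}\Gamma\le2\Gamma$. The leading blocks of $A$ in the same pivot order then satisfy
\[
\smin(B_{j})\ge\frac{1}{2\Gamma}-\frac{1}{4\Gamma}=\frac{1}{4\Gamma}.
\]
Corollary~\ref{cor:models} with $\rho=4\Gamma$ gives \eqref{eq:HIF-bound}.

If $M=M'\oplus M''$, then by induction every nonzero pivot, and with it every $R_{j}$, lies within one of the two summands. The terms within $M'$ form an elimination of $M'$ that leaves at most $s$ unknowns. Their partial sums are submatrices of the partial sums above, so they have norm at most $\Gamma$. The preceding argument therefore applies to $M'$.
\end{proof}

If every term of \eqref{eq:Gamma} is at most a constant $C_{0}\ge1$, we may take $\Gamma=C_{0}m$. For $\AC$, Theorem~\ref{thm:HIF} then gives
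\[
s=\Omega\left(\frac{n}{m^{2}\log2m}\right)\qquad\text{if}\quad m\le\frac{cN}{C_{0}}\quad\text{and}\quad\Vert A-M\Vert\le\frac{1}{4C_{0}m}.
\]
With $m=\mathcal{O}(\log n)$ levels, a dense Householder QR factorization of $S_{m}$ thus takes $n^{3-o(1)}$ operations. The last part of the theorem covers singular systems $A\oplus A''$, where $A''$ may have any nullity and need not be range symmetric. Indeed, elimination, scaling, and dropping never couple the two summands.

\begin{remark}
The hypothesis on $\Vert A-M\Vert$ follows from sufficient $\epsilon$-accuracy. For nonsingular $A$, \cite[Definition 3.8]{JC} calls $G$ an $\epsilon$-accurate approximate generalized inverse if $\Vert X^{-1}AGX-I\Vert=\epsilon<1$ for some $X$, and stable if $\kappa(X)$ is moderate. Such a $G$ is nonsingular. If it comes from HIF, then the QR step has truncated nothing, so $G=M^{-1}$ and $A-M=(I-(AG)^{-1})A$. Since $\Vert AG-I\Vert\le\kappa(X)\epsilon$ and $\Vert A\Vert\le9$, the condition $\kappa(X)\epsilon\le1/(72\Gamma)$ implies $\Vert A-M\Vert\le1/(4\Gamma)$. Theorem~\ref{thm:HIF} does not contradict the convergence results of \cite{JC}. It bounds the cost of achieving this accuracy with bounded components.
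\end{remark}

\section{Near-optimality of the lower bound}\label{sec:sharp}

We now show that, for $d=3$, neither the threshold $N$ nor the power $\rho^{2}$ in Theorem~\ref{thm:main} can be improved. In this section, all implied constants are absolute.

\begin{theorem}\label{thm:sharp}
There is a constant $C$ such that, for every $N=2^{h}\ge4$, there is an obstructed three-dimensional mesh matrix $\hat{A}$ of order $n\ge2N^{3}$, with at most $C$ unknowns per node and singular values in $[1,C]$, whose leading blocks in the natural order satisfy
\begin{equation}\label{eq:sharp}
\Vert B_{k}^{-1}\Vert\le C\min\left\{N,\sqrt{n/(n-k)}\right\},\qquad1\le k\le n.
\end{equation}
For $k=n$, the minimum is understood to be $N$.
\end{theorem}

For these matrices, Theorems~\ref{thm:main} and~\ref{thm:sharp} together give
\[
\min_{P,Q}\max_{j\le n}\Vert B_{j}^{-1}\Vert=\Theta(n^{1/3}).
\]
For $\rho$ between a large constant and a small multiple of $N$, they also show that the least number of unknowns that must be left is $\Omega(n/(\rho^{2}\log\rho))$ and $\mathcal{O}(n/\rho^{2})$.

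We will deform the identity into $\AC\oplus I$ one entry at a time and then encode each change as a pivot. An \emph{edit} adds a number to one entry of a matrix. A \emph{chain} is a sequence of matrices in which each arises from the previous one by an edit. A chain is \emph{bounded} if all its edits have size $\mathcal{O}(1)$ and each row and column is edited $\mathcal{O}(1)$ times.

For $0\le\ell\le h$, let \emph{grid $\ell$} be the periodic three-dimensional mesh of width $N/2^{\ell}$, with two unknowns per node. Let $Y_{\ell}$ be the matrix $Y(-1)$ on grid $\ell$ if $\ell$ is even, and its adjoint if $\ell$ is odd. Formula \eqref{eq:WD} also makes sense for widths $1$ and $2$. We have $Y_{0}=\AC$ and $Y_{h}=-I$. A \emph{cell} consists of a node $y$ of grid $\ell+1$ and the eight nodes $2y+\{0,1\}^{3}$ of grid $\ell$. The next lemma says that the obstructions on two consecutive grids cancel. Deformations between successive scales were used for topological insulators by Swingle and McGreevy \cite{SM}. We give a proof for our setting in Appendix~\ref{app:pair}.

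\begin{lemma}\label{lem:pair}
For $0\le\ell<h$, there is a bounded chain from $I$ to $Y_{\ell}\oplus Y_{\ell+1}$ whose matrices have inverses of norm $\mathcal{O}(1)$. It edits only entries whose row and column lie in the same cell or in adjacent cells.
\end{lemma}

With this lemma, we prove Theorem~\ref{thm:sharp} in three steps.

\begin{proof}
\emph{Step 1: moving the obstruction to coarser grids.}
Start with the identity on the unknowns of all the grids. For $\ell<h$, \emph{stage $\ell$} runs the chain of Lemma~\ref{lem:pair} on grids $\ell$ and $\ell+1$, forward if $\ell$ is even and backward if $\ell$ is odd. Stage $h$ changes the signs of the two diagonal entries of grid $h$, with one edit each. Perform the stages in the order
\[
0,\;2,\;1,\;4,\;3,\;6,\;5,\;\dots,
\]
omitting the numbers larger than $h$. An even stage finds the identity on its grids. An odd stage $\ell$ finds $Y_{\ell}$, put there by stage $\ell-1$, and, if $\ell<h$, it finds $Y_{\ell+1}$, put there by stage $\ell+1$. It restores the identity on its grids. We obtain a bounded chain from $I$ to $\AC\oplus I$, all of whose matrices $\Phi$ satisfy $\Vert\Phi^{-1}\Vert=\mathcal{O}(1)$. Stage $\ell$ has $\mathcal{O}(N^{3}/8^{\ell})$ edits.

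\emph{Step 2: making the entries local.}
Identify grid $0$ with $\Lambda$. For $\ell\ge1$, place node $y$ of grid $\ell$ at $2^{\ell}y+2^{\ell-1}(1,1,1)\in\Lambda$, so that all its coordinates are odd multiples of $2^{\ell-1}$. Each node of $\Lambda$ receives at most four unknowns. Call an edited position $(i,j)$ \emph{long} if $x(i)-x(j)\notin\{-1,0,1\}^{3}$. The entry in a long position is zero at both ends of the chain.

Let $\ell$ be the smaller of the grid numbers of $i$ and $j$. Join $x(j)$ to $x(i)$ by a path of length $\mathcal{O}(2^{\ell})$ that follows the three coordinate directions in turn. Put new unknowns $u_{1},\dots,u_{t}$ on its successive nodes, and call them the \emph{wire} of $(i,j)$. For a fixed $\ell$, each node lies on $\mathcal{O}(1)$ wires, because only $\mathcal{O}(1)$ unknowns of grids $\ell$ and $\ell+1$ are within distance $\mathcal{O}(2^{\ell})$ of it. If $\ell\ge1$, every node of the wire has a coordinate that is an odd multiple of $2^{\ell-1}$ or $2^{\ell}$. Thus, only $\mathcal{O}(1)$ values of $\ell$ occur at any node, and there are $\mathcal{O}(1)$ unknowns per node in total.

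We modify the chain, starting from the identity on the grid and wire unknowns. At the beginning of the first stage that edits a long position $(i,j)$, \emph{connect} its wire by setting the entries $(u_{1},j),(u_{2},u_{1}),\dots,(u_{t},u_{t-1})$ to $-1$, one at a time. Apply every edit of $(i,j)$ to $(i,u_{t})$ instead. At the end of the last stage that edits $(i,j)$, the entry $(i,u_{t})$ is zero again, and we reset the entries of the wire to zero. The result is a bounded chain of mesh matrices
\[
F_{0}=I,\quad F_{1},\quad\dots,\quad F_{\nu}=\AC\oplus I,
\]
in which stage $\ell$ has $\mathcal{O}(N^{3}/4^{\ell})$ edits.

Partition a matrix of this chain into grid and wire unknowns as
\[
F_{b}=\begin{bmatrix}\Phi' & E_{\mathrm{out}}\\ -E_{\mathrm{in}} & \Omega\end{bmatrix}.
\]
The matrix $\Omega$ has one unit lower bidiagonal block for each wire, with subdiagonal entries in $\{0,-1\}$, so $\Omega^{-1}$ has entries in $\{0,1\}$. Only fully connected wires have a nonzero entry in $E_{\mathrm{out}}$, and for these the $(u_{t},u_{1})$ entry of $\Omega^{-1}$ is $1$. Hence, the Schur complement $\Phi'+E_{\mathrm{out}}\Omega^{-1}E_{\mathrm{in}}$ is the current matrix $\Phi$ from Step~1.

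A position whose smaller grid number is $\ell'$ is edited only in stages $\ell'-1$ and $\ell'$, and no stage that precedes stage $\ell$ has a number above $\ell+1$. During stage $\ell$, every wire that is partly or fully connected therefore has length $\mathcal{O}(2^{\ell})$. This gives $\Vert\Omega^{-1}\Vert=\mathcal{O}(2^{\ell})$. The columns of $\Omega^{-1}E_{\mathrm{in}}$ have disjoint supports, and each has $\mathcal{O}(2^{\ell})$ nonzeros of size $\mathcal{O}(1)$. The same holds for the rows of $E_{\mathrm{out}}\Omega^{-1}$. Both matrices thus have norm $\mathcal{O}(2^{\ell/2})$, and
\begin{equation}\label{eq:F-inverse}
F_{b}^{-1}=(0\oplus\Omega^{-1})+\begin{bmatrix}I\\ \Omega^{-1}E_{\mathrm{in}}\end{bmatrix}\Phi^{-1}\begin{bmatrix}I & -E_{\mathrm{out}}\Omega^{-1}\end{bmatrix}
\end{equation}
has norm $\mathcal{O}(2^{\ell})$ throughout stage $\ell$.

\emph{Step 3: encoding the edits as pivots.}
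Write $F_{b}=F_{b-1}+\alpha_{b}e_{i_{b}}e_{j_{b}}^{T}$ for $1\le b\le\nu$. Let $Z_{1}$ have the columns $\alpha_{b}e_{i_{b}}$, let $Z_{2}$ have the rows $e_{j_{b}}^{T}$, and set
\[
\hat{A}=\begin{bmatrix}I & -Z_{1}\\ Z_{2} & I_{\nu}\end{bmatrix}.
\]
Place the $b$th new unknown at the node $x(j_{b})$. Because the chain is bounded, $\hat{A}$ is a mesh matrix with $\mathcal{O}(1)$ unknowns per node, and $Z_{1}$ and $Z_{2}$ have norm $\mathcal{O}(1)$.

A leading block of $\hat{A}$ without new unknowns is an identity. In the leading block $B_{k}$ with $b$ new unknowns, the Schur complement of the trailing identity is $F_{b}$, so $\Vert B_{k}^{-1}\Vert=\mathcal{O}(1+\Vert F_{b}^{-1}\Vert)$. Taking $b=\nu$ gives $\Vert\hat{A}^{-1}\Vert=\mathcal{O}(1)$. If edit $b$ belongs to stage $\ell$, then $\Vert B_{k}^{-1}\Vert=\mathcal{O}(2^{\ell})$ by \eqref{eq:F-inverse}. All the later stages have numbers at least $\ell-1$, so $n-k=\nu-b=\mathcal{O}(N^{3}/4^{\ell})$. Together with $2^{\ell}\le N$, this proves \eqref{eq:sharp}.

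Finally, twisting leaves $Z_{2}$ and the identity blocks unchanged. It multiplies $\alpha_{b}$ by the factor that \eqref{eq:twist} assigns to the position $(i_{b},j_{b})$. The Schur complement of $I_{\nu}$ in $\hat{A}_{q}(z)$ is therefore the twist of $F_{\nu}$, and $\det\hat{A}_{q}(z)=\det\AC_{q}(z)$. By Proposition~\ref{prop:models}, $\hat{A}$ is obstructed. Multiplying it by a sufficiently large constant gives $\smin(\hat{A})\ge1$ and preserves the other properties.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that a sparse matrix with condition number at most $5$ can have ill-conditioned triangular factors in every pivot order. For such a matrix, an accurate HIF with bounded components and logarithmically many levels must pass $n^{1-o(1)}$ unknowns to its dense final stage. The large Schur complement noted as a limitation in \cite{JC} is thus unavoidable in the worst case. To obtain a much smaller one in the form \eqref{eq:HIF}, a method has to accept larger factors or scalings, many more levels, or a larger dropping error.

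Several questions remain. Theorem~\ref{thm:sharp} shows that Theorem~\ref{thm:main} is nearly optimal over its class in three dimensions. It does not determine the best pivot order for $\AC$ itself or the best dependence on the number of levels, and we do not know whether the logarithm is necessary. Our real example is five-dimensional, and the case of real three-dimensional mesh matrices is open. Finally, our bounds concern 2-norms and small dropping errors. They do not bound the entrywise growth factor, and they do not cover factorizations with $\Vert A-M\Vert$ much larger than $1/\Gamma$.

\appendix

\section{Computing the signature}\label{app:signature}

We prove Lemma~\ref{lem:signature} by comparing $H_{\tau}(U,V)$ with a matrix that splits into blocks of orders one and two. This is the dimer picture of a quantized charge pump \cite{Thouless}.

\begin{proof}
We may assume that $\tau=(\sigma_{1},\sigma_{2},\sigma_{3})$. Let $c=\re V$ and $s=\im V$, and let $c_{+}$ and $c_{-}$ be the positive and negative parts of $c$, so that $c=c_{+}-c_{-}$. These matrices commute, and $c^{2}+s^{2}=I$. We write scalars for multiples of $I$. Then $H=H_{\tau}(U,V)$ and our first comparison matrix are
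\[
H=\begin{bmatrix}s & F\\ F^{*} & -s\end{bmatrix},\quad F=1-c-U,\qquad
H_{1}=\begin{bmatrix}s & F_{1}\\ F_{1}^{*} & -s\end{bmatrix},\quad F_{1}=c_{-}-Uc_{+}.
\]

Let $g$ be a real function of $V$ that is $1$-Lipschitz in the angle. Since $U^{*}VU=e^{\ii\phi}V$, we have $\Vert gU-Ug\Vert\le\phi$. If also $g\succeq0$, then
\[
\re(gU^{\pm1})\preceq\tfrac{1}{2}(g+U^{\mp1}gU^{\pm1})\preceq g+\phi/2.
\]
The functions $s$, $c_{\pm}$, and $(1-c)c_{+}$ are all $1$-Lipschitz. Expanding gives
\begin{align*}
F^{*}F_{1}&=(1-c)c_{-}+c_{+}-U^{*}c_{-}-(1-c)Uc_{+},\\
FF_{1}^{*}&=(1-c)c_{-}+Uc_{+}U^{*}-Uc_{-}-(1-c)c_{+}U^{*}.
\end{align*}
Replacing $(1-c)Uc_{+}$ by $(1-c)c_{+}U$ costs at most $2\phi$ in norm, and replacing $Uc_{+}U^{*}$ by $c_{+}$ costs at most $\phi$. Hence, both $\re(F^{*}F_{1})$ and $\re(FF_{1}^{*})$ are bounded below by
\[
(1-c)c_{-}+c_{+}-c_{-}-(1-c)c_{+}-3\phi=c^{2}-3\phi.
\]
The diagonal blocks of $HH_{1}+H_{1}H$ are thus at least $2s^{2}+2c^{2}-6\phi=2-6\phi$. Its upper off-diagonal block is $s(F+F_{1})-(F+F_{1})s$, which has norm at most $2\phi$. Therefore,
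\begin{equation}\label{eq:anticommutator}
HH_{1}+H_{1}H\succeq2-8\phi.
\end{equation}

Taking determinants in $VU=e^{\ii\phi}UV$ shows that $e^{\ii\phi}$ has a finite order $r$. The matrices $U^{r}$ and $V$ commute. The images of a joint eigenvector under the powers of $U$ span a subspace of dimension $r$ that reduces both $U$ and $V$. Repeating this on the orthogonal complement gives an orthonormal basis made of cycles $(f_{t})_{t\in\Z/r\Z}$, where $Vf_{t}=e^{\ii\theta_{t}}f_{t}$, $\theta_{t+1}\equiv\theta_{t}+\phi$ modulo $2\pi$, and $Uf_{t}$ is a unimodular multiple of $f_{t+1}$. Call a maximal set of consecutive indices with $\cos\theta_{t}>0$ a \emph{run}. Each full turn of the angle contains exactly one run, so there are $\nu\phi/(2\pi)$ runs in total.

Let $f_{t}^{+}$ and $f_{t}^{-}$ be the copies of $f_{t}$ in the first and second block. The diagonal entries of $H_{1}$ on them are $\sin\theta_{t}$ and $-\sin\theta_{t}$. The matrix $H_{1}$ couples $f_{t}^{-}$ to $f_{t+1}^{+}$ if $t$ is in a run and to $f_{t}^{+}$ otherwise, in both cases with modulus $|\cos\theta_{t}|$. Let $H_{2}$ be obtained by deleting this coupling for the last index $t$ of every run. There $\cos\theta_{t}\le\phi$, so $\Vert H_{2}-H_{1}\Vert\le\phi$. Since $\Vert H\Vert\le4$, \eqref{eq:anticommutator} gives $HH_{2}+H_{2}H\succeq2-16\phi\succ0$. This implies that $H$ and $H_{2}$ are nonsingular, and that the square of every convex combination of them is positive definite. Hence, $\sig H=\sig H_{2}$.

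The matrix $H_{2}$ splits into blocks of three kinds. An index $t$ outside the runs gives a block on $\{f_{t}^{+},f_{t}^{-}\}$ with determinant $-1$. Consecutive indices $t$ and $t+1$ in a run give a block on $\{f_{t+1}^{+},f_{t}^{-}\}$ with determinant $-\sin\theta_{t}\sin\theta_{t+1}-\cos^{2}\theta_{t}\le-1+\phi$. These blocks have signature zero. The remaining blocks are $1\times1$, namely $f_{t}^{+}$ for the first index of a run and $f_{t}^{-}$ for the last one. The angles at these indices are within $\phi$ of $-\pi/2$ and $\pi/2$, respectively, so both entries are negative. Each run contributes $-2$, and $\sig H=-\nu\phi/\pi$.
\end{proof}

\section{Cancelling two consecutive grids}\label{app:pair}

We prove Lemma~\ref{lem:pair}. As the mass moves from $1$ to $-1$, each grid becomes singular at one mass and one frequency only. A weak coupling of the two grids avoids this point.

\begin{proof}
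By taking adjoints, we may assume that $\ell$ is even. Let $Y^{\mathrm{f}}(\mu)$ and $Y^{\mathrm{c}}(\mu)$ be the matrices \eqref{eq:WD} on grids $\ell$ and $\ell+1$. Let $\Pi$ copy the two unknowns at a coarse node to the eight fine nodes of its cell and divide them by $\sqrt{8}$. For real $\mu$ and $t$, define
\[
\Psi(\mu,t)=\begin{bmatrix}Y^{\mathrm{f}}(\mu) & t\Pi\\ -t\Pi^{*} & Y^{\mathrm{c}}(\mu)^{*}\end{bmatrix},
\]
so that $\Psi(-1,0)=Y_{\ell}\oplus Y_{\ell+1}$. The Fourier transform over the cells turns $\Psi$ into a direct sum of values of the $18\times18$ symbol
\[
\psi(\mu,t,\xi)=\begin{bmatrix}\hat{y}_{\mu}(\xi) & t\Pi_{0}\\ -t\Pi_{0}^{*} & y_{\mu}(\xi)^{*}\end{bmatrix},\qquad\xi\in[-\pi,\pi]^{3},
\]
which does not depend on $N$ or $\ell$. Here, $\Pi_{0}$ is the $16\times2$ block of $\Pi$ for one cell. The matrix $\hat{y}_{\mu}(\xi)$ arises from \eqref{eq:WD} by letting $T_{j}$ act as $\left[\begin{smallmatrix}0 & e^{\ii\xi_{j}}\\ 1 & 0\end{smallmatrix}\right]$ on the $j$th coordinate within the cell. It is unitarily similar to the direct sum of $y_{\mu}(\xi')$ over the eight solutions of $2\xi'\equiv\xi$ modulo $2\pi$. The compression of $T_{j}$ by $\Pi_{0}$ is $(1+e^{\ii\xi_{j}})/2$, so
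\begin{equation}\label{eq:compression}
\Pi_{0}^{*}\hat{y}_{\mu}(\xi)\Pi_{0}=\mu I+\tfrac{1}{2}y_{0}(\xi).
\end{equation}

By \eqref{eq:symbol}, for $|\mu|\le1$ the matrix $\psi(\mu,0,\xi)$ is singular only at $\mu=0$ and $\xi=0$. There it is Hermitian, and its null space is $\operatorname{range}(\Pi_{0})\oplus\C^{2}$. Let $r=\Vert(\mu,t,\xi)\Vert$ be small, and let $\sigma\cdot\xi=\sum_{j}\sigma_{j}\xi_{j}$. The blocks that couple this null space to its orthogonal complement are $\mathcal{O}(r)$, and the block on the complement has a bounded inverse. By \eqref{eq:compression}, the Schur complement on the null space is
\[
\begin{bmatrix}\mu I+\tfrac{\ii}{2}\,\sigma\cdot\xi & tI\\ -tI & \mu I-\ii\,\sigma\cdot\xi\end{bmatrix}+\mathcal{O}(r^{2}).
\]
The eigenvalues $\lambda=\pm\Vert\xi\Vert$ of $\sigma\cdot\xi$ split the leading term into two $2\times2$ matrices of norm $\mathcal{O}(r)$. Their determinants have real part $\mu^{2}+\lambda^{2}/2+t^{2}\ge r^{2}/2$, so their smallest singular values are at least a constant times $r$. Thus, $\psi$ is nonsingular for $0<r\le r_{0}$, for some $r_{0}\in(0,1)$.

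By compactness, there is $t_{0}\in(0,r_{0}/2]$ such that $\psi$ is also nonsingular whenever $|t|\le t_{0}$, $|\mu|\le1$, and $\Vert(\mu,\xi)\Vert\ge r_{0}/2$. Hence, $\psi$ is nonsingular for all $\xi$ along the curve $t=t_{0}(1-\mu^{2})$, as $\mu$ goes from $1$ to $-1$. Since $\re\psi(1,0,\xi)\succeq I$, the segment from $I$ to $\psi(1,0,\xi)$ is nonsingular too. Concatenating the segment and the curve gives a path from $I$ to $Y_{\ell}\oplus Y_{\ell+1}$. By compactness again, the inverses along it have norm at most an absolute constant $C_{1}$.

The matrices on this path share a pattern with $\mathcal{O}(1)$ entries in each row and column, confined to equal or adjacent cells. Their entries are Lipschitz in the path parameter, uniformly in $N$ and $\ell$. We can therefore cut the path into $\mathcal{O}(1)$ pieces so that any subset of the entry changes across one piece has norm at most $1/(2C_{1})$. Making these changes one at a time gives a bounded chain whose inverses have norm at most $2C_{1}$.
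\end{proof}

\end{document}
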